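# Optimal leader-follower synchronization rate for a network of boundary-controlled wave PDEs with time-scheduled gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identical strings, with a damping coefficient $c_0\neq\pm1$ at one end and a Neumann input at the other, are to track an unforced leader through a PD interaction of their boundary values. The graph is fixed, undirected and weighted, and is known only through an interval $[a,b]\subset(0,\infty)$ containing the spectrum of its grounded Laplacian. The two PD gains are allowed to be nonnegative functions of time, common to all agents. The best exponential rate that such gains can guarantee is found exactly. It exceeds the decay rate of the leader's own vibration by a ratio of complete elliptic integrals, which behaves like $\pi^2/(4\ln(4b/a))$ for large $b/a$. This margin is at most $O((a/b)^{1/2})$ with constant gains, and at most $O((a/b)^{1/4})$ with any common time-invariant filter of the same relative measurements. Every smaller positive rate is achieved by bounded periodic gains, with an ISS estimate independent of the number of agents.

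## I. Introduction

In leader-follower consensus, each agent corrects its state according to its disagreement with its neighbours, so that the network eventually reproduces the motion of one distinguished agent. When the graph is not known exactly, the speed that can be guaranteed is governed by the ratio $\kappa$ between the bounds on its Laplacian spectrum. That speed usually deteriorates like a power of $\kappa$.

Several results are available for agents governed by hyperbolic PDEs. In [9], exact boundary synchronization of coupled wave equations was established. In [3], bipartite consensus was obtained for perturbed wave equations. In [4], matrix inequalities involving the extreme Laplacian eigenvalues were given for the synchronization of semilinear hyperbolic agents by a constant gain. In [5], cooperative output regulation was treated for hyperbolic PIDE-ODE agents. The starting point here is the work of Aguilar, Orlov and Pisano [1], who proved by a Lyapunov argument that a boundary PD protocol with constant gains makes damped strings track a leader exponentially.

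The leader of [1] is itself damped, and comes to rest at a certain exponential rate $\sigma_0$. The followers reproduce its vibration, and not merely its final position, only if the error decays faster than that. The question addressed below is by how much the protocol of [1] can outrun its leader when the gains may depend on time. To the author's knowledge, this has not been considered before.

For discrete-time integrators, the analogous scheduling problem is solved by Chebyshev polynomials, and the resulting rate is of order $\kappa^{-1/2}$ (see [14]). Strings behave differently. Each reflection at the controlled end applies a *Cayley transform* of the Laplacian to the travelling wave, so that the network carries out the ADI iteration of Peaceman and Rachford [10]. The optimal parameters of that iteration come from a classical problem of Zolotarev [2], [13], and similar products of reflection coefficients are used to design absorbing boundaries [6].

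ADI theory leaves two points open in the present setting. One must show that the displacement gain cannot improve the rate. One must also remove the displacement offset, which velocity feedback leaves behind, for all graphs at once and without loss of rate. The latter is done by a feedback manoeuvre inspired by Posicast control [11].

For fixed undirected weighted graphs, $c_0\ne\pm1$, and nonnegative gains common to all agents, the contributions are as follows.

i. The best rate guaranteed by scheduled gains is exactly $\sigma_0+\Lambda(\kappa)$, where $\Lambda$ is explicit and $\Lambda(\kappa)\ge\pi^2/(4\ln4\kappa)$. Bounded periodic gains attain every smaller positive rate, together with an ISS estimate.

ii. Constant gains guarantee at most $\sigma_0+\operatorname{artanh}\kappa^{-1/2}$, and for $c_0>1$ they are slower than the leader on every graph. A common time-invariant filter of the same relative measurements guarantees at most $\sigma_0+\operatorname{artanh}\kappa^{-1/4}$.

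iii. As functions of the Laplacian eigenvalue, the maximal margins over $\sigma_0$ are, up to null sets, the Green potentials of probability measures on the positive half-line.

iv. For $n$ undamped strings with unit weights, the error is reduced by a fixed factor in time $O(\ln n)$. On a chain this order is optimal, whereas constant gains need time at least proportional to $n$.

Section II collects the background. Section III states the problem and proves the results on the rate. Disturbances are treated in Section IV, numerical values are given in Section V, and Section VI concludes.

## II. Mathematical Preliminaries and Notation

### A. Green potentials and Zolotarev's bound

The Euclidean norm is denoted by $|\cdot|$, while $\|\cdot\|$ denotes $L_2$, state and operator norms. For $\xi\ge0$ and a finite positive Borel measure $\nu$ on $(0,\infty)$, let

$$g(\xi)=\frac12\ln\left|\frac{1+\xi}{1-\xi}\right|\in[0,\infty],\qquad U^\nu(\lambda)=\int g(\lambda/\zeta)\,d\nu(\zeta).\tag{1}$$

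Thus $U^\nu$ is one half of the Green potential of $\nu$ in the right half-plane. Since $g(1/\xi)=g(\xi)$, and $g=\operatorname{artanh}$ on $[0,1)$, Tonelli's theorem gives

$$\int_0^\infty U^\nu(\lambda)\frac{d\lambda}{\lambda}=\frac{\pi^2}{4}\,\nu\big((0,\infty)\big).\tag{2}$$

Let $0<a<b$ and $\kappa=b/a$. Let $K$ and $K'$ be the complete elliptic integrals of the first kind with moduli $1/\kappa$ and $k'=\sqrt{1-\kappa^{-2}}$, and define

$$\Lambda=\Lambda(\kappa)=\frac{\pi K}{2K'}\ \ge\ \frac{\pi^2}{4\ln(4\kappa)}.\tag{3}$$

The inequality is standard [2, Sec. 3], and the ratio of its two sides tends to $1$ as $\kappa\to\infty$. The next lemma is also classical.

**Lemma 1.** *Let $\nu_*$ have the density $\frac{b}{K'}\big[(\zeta^2-a^2)(b^2-\zeta^2)\big]^{-1/2}$ on $(a,b)$. Then $\nu_*$ is a probability measure, $U^{\nu_*}=\Lambda$ on $[a,b]$, and $U^{\nu_*}\le\Lambda$ on $(0,\infty)$.*

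*Proof.* The substitution $\zeta^2=b^2-(b^2-a^2)\sin^2\vartheta$ shows that the mass is $1$. The density belongs to $L_{3/2}$, so the potential is continuous. It tends to $0$ as $\lambda\to0$, and its derivative at $\lambda\ne a,b$ is

$$\frac{b}{2K'}\ \mathrm{p.v.}\!\int_{a^2}^{b^2}\frac{d\xi}{(\xi-\lambda^2)\sqrt{(\xi-a^2)(b^2-\xi)}}.$$

This equals $\frac{\pi b}{2K'}[(a^2-\lambda^2)(b^2-\lambda^2)]^{-1/2}$ for $\lambda<a$, vanishes on $(a,b)$, and is negative for $\lambda>b$. Its integral over $(0,a)$ is $\pi K/(2K')$. ∎

The following form of Zolotarev's theorem will be used. For every $m\ge1$, the nodes $\zeta_j=b\,\mathrm{dn}\big(\tfrac{2j-1}{2m}K',k'\big)\in[a,b]$ satisfy

$$\max_{\lambda\in[a,b]}\ \prod_{j=1}^m\left|\frac{\zeta_j-\lambda}{\zeta_j+\lambda}\right|\le2e^{-2m\Lambda}.\tag{4}$$

The left-hand side is the square root of the Zolotarev number $Z_m([-b,-a],[a,b])$, see [13], and the bound is [2, Corollary 3.2].

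### B. Graph-theoretic notation

The followers are the nodes $1,\dots,n$ of an undirected graph with weights $a_{ij}=a_{ji}\ge0$ and Laplacian $\mathcal L$. Follower $i$ receives the leader's data with weight $a_{i0}\ge0$. The grounded Laplacian is $\mathcal M=\mathcal L+\mathrm{diag}(a_{10},\dots,a_{n0})$. The term *unit weights* means that all weights are $0$ or $1$, as in [1].

## III. Coordinated Tracking with Scheduled Gains

The displacements $u=[u_1,\dots,u_n]^T$ of the followers obey

$$u_{tt}=u_{xx}\quad(0<x<1),\qquad u_x(0,t)=c_0u_t(0,t),\qquad u_x(1,t)=q(t).\tag{5}$$

The leader $u_0$ obeys the scalar version of (5) with zero input. All agents have initial data in $H^1\times L_2$. Two assumptions hold throughout.

**Assumption 1.** *The follower graph is fixed and connected, and some $a_{i0}$ is positive.*

**Assumption 2.** *The coefficient $c_0$ is real and $c_0\ne\pm1$.*

By Assumption 1, $\mathcal M$ is symmetric and positive definite. Assumption 2 admits damped, undamped and anti-damped strings. It excludes the ill-posed case $c_0=-1$ and the case $c_0=1$, in which the leader stops in finite time. Put

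$$r=\frac{1-c_0}{1+c_0}\notin\{0,-1\},\qquad \sigma_0=-\frac12\ln|r|.\tag{6}$$

The leader's travelling wave is multiplied by $r$ in each round trip, which lasts two time units. Hence $\sigma_0$ is the exact decay rate of its vibration.

### A. Problem statement

Let $\tilde u=u-1_nu_0$, where $1_n$ is the all-ones vector. The protocol of [1] is used in the form

$$q(t)=-k_1(t)\mathcal M\tilde u(1,t)-k_2(t)\mathcal M\tilde u_t(1,t).\tag{7}$$

A *schedule* is a pair of measurable, locally bounded functions $k_1,k_2:[0,\infty)\to[0,\infty)$, fixed in advance.

Solutions are understood along characteristics. The variables $v=(\tilde u_t+\tilde u_x)/2$ and $z=(\tilde u_t-\tilde u_x)/2$ satisfy $v_t=v_x$, $z_t=-z_x$ and $z(0,t)=rv(0,t)$. Therefore $v(x,t)=w(t+x-1)$ and $z(x,t)=rw(t-x-1)$ for one function $w$. With $p(t)=\tilde u(1,t)$, the closed loop becomes

$$\big(I+k_2(t)\mathcal M\big)\dot p(t)=-k_1(t)\mathcal Mp(t)+2rw(t-2),\qquad w(t)=\dot p(t)-rw(t-2).\tag{8}$$

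The initial data determine $p(0)$ and $w|_{(-2,0)}\in L_2$. Solving (8) on successive intervals of length $2$ gives a unique global solution, with $p$ locally in $H^1$ and $w$ locally in $L_2$.

The state is $X(t)=\big(p(t),w(t+\cdot)|_{(-2,0)}\big)$, with $\|X\|^2=|p|^2+\|w\|^2$. The error functional of [1] is

$$V_0(t)=|p|^2+\|\tilde u_x\|^2+\|\tilde u_t\|^2=|p(t)|^2+2\int_{t-1}^t|w|^2+2r^2\int_{t-2}^{t-1}|w|^2 .\tag{9}$$

It is equivalent to $\|X(t)\|^2$ with constants depending only on $c_0$. Moreover, $\max_x|\tilde u(x,t)|^2\le2V_0(t)$.

An orthogonal diagonalization of $\mathcal M$ splits (8) into scalar systems, with $\mathcal M$ replaced by its eigenvalues $\lambda$. Let $\Phi_\lambda(t,s)$ be the evolution operator of the scalar system on $\mathbb R\times L_2(-2,0)$, and let

$$\alpha(\lambda)=\liminf_{t\to\infty}\,-\frac1t\ln\|\Phi_\lambda(t,0)\|.\tag{10}$$

This function is Borel, because $\Phi_\lambda(t,0)$ is norm continuous in $\lambda$. The evolution operator $\Phi_{\mathcal M}$ of the network has norm $\max_{\lambda\in\operatorname{spec}\mathcal M}\|\Phi_\lambda\|$. The *rate* of the network is thus the minimum of $\alpha$ over $\operatorname{spec}\mathcal M$.

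Every $\lambda>0$ is realized by one follower with $a_{10}=\lambda$. Consequently, the rate that a schedule guarantees on all networks with spectrum in $[a,b]$ is $\inf_{[a,b]}\alpha$. The problem is to maximize this quantity.

### B. Limits on the rate

Eliminating $\dot p$ from the scalar system gives the reflection law

$$w(t)=r\,\frac{1-\lambda k_2(t)}{1+\lambda k_2(t)}\,w(t-2)-\frac{\lambda k_1(t)}{1+\lambda k_2(t)}\,p(t).\tag{11}$$

**Lemma 2.** *For every schedule, every $\lambda>0$ and integer $m\ge1$, and almost every $\tau\in(-2,0)$,*

$$-\ln\|\Phi_\lambda(2m,0)\|\le2m\sigma_0+2\sum_{j=1}^mg\big(\lambda k_2(\tau+2j)\big).\tag{12}$$

*Consequently,*

$$-\frac1{2m}\ln\|\Phi_\lambda(2m,0)\|\le\sigma_0+\frac1{2m}\int_0^{2m}g\big(\lambda k_2(t)\big)\,dt.\tag{13}$$

*Proof.* Take $p(0)=0$ and the initial wave $w^0$. Iterating (11) yields

$$w(\tau+2m)=\mu(\tau)w^0(\tau)+(\mathcal Kw^0)(\tau),\qquad \mu(\tau)=r^m\prod_{j=1}^m\frac{1-\lambda k_2(\tau+2j)}{1+\lambda k_2(\tau+2j)},$$

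where $\mathcal Kw^0$ is a finite sum of translates of $p$ with bounded coefficients. The map $w^0\mapsto p$ is bounded into $H^1(0,2m)$, so $\mathcal K$ is compact on $L_2(-2,0)$.

For $\varepsilon>0$, let $w^0$ run through an orthonormal sequence supported in the set where $|\mu|\ge\operatorname{ess\,sup}|\mu|-\varepsilon$. Along this sequence $\mathcal Kw^0\to0$. It follows that $\|\Phi_\lambda(2m,0)\|\ge\operatorname{ess\,sup}|\mu|$, which is (12). Averaging over $\tau$ gives (13). ∎

Time-invariant protocols will serve as the benchmark. Suppose that every follower passes its component of $-\mathcal M\tilde u(1,\cdot)$ through the same transfer function $N(s)/D(s)$, which need not be rational. The exponential motion $w=se^{st}$, $p=(1+re^{-2s})e^{st}$ requires the input $q=s(1-re^{-2s})e^{st}$. The closed-loop characteristic function is therefore

$$\chi_\lambda(s)=D(s)\,s\,(1-re^{-2s})+\lambda N(s)(1+re^{-2s}).\tag{14}$$

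Constant PD gains correspond to $D=1$ and $N=k_1+k_2s$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $0<a<b$.*

*(a) For constant gains $k_1,k_2\ge0$, one has $\min\{\alpha(a),\alpha(b)\}\le\sigma_0+\operatorname{artanh}\kappa^{-1/2}$. If $c_0>1$, then $\alpha(\lambda)<\sigma_0$ for every $\lambda>0$.*

*(b) Let $N$ and $D$ be holomorphic in $\operatorname{Re}s>-\beta$. If $\chi_\lambda$ has no zero in that half-plane for any $\lambda\in[a,b]$, then $\beta\le\sigma_0+\operatorname{artanh}\kappa^{-1/4}$.*

*Proof.* (a) By (13), $\alpha(\lambda)\le\sigma_0+g(\lambda k_2)$. Either $ak_2\le\kappa^{-1/2}$ or $bk_2\ge\kappa^{1/2}$, which gives the first claim.

If $c_0>1$, then $r=-e^{-2\sigma_0}\in(-1,0)$. Hence $\chi_\lambda(-\sigma_0)=-2\sigma_0<0$, while $\chi_\lambda(0)=\lambda k_1(1+r)\ge0$. There is thus a root in $(-\sigma_0,0]$, and the associated exponential solution is nonzero.

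(b) Assume $\beta>\sigma_0$, as there is otherwise nothing to prove. The functions $\chi_\lambda$, $\lambda\in[a,b]$, are the convex combinations of $\chi_a$ and $\chi_b$. So $F=\chi_b/\chi_a$ omits $(-\infty,0]$, and $h=(\sqrt F-1)/(\sqrt F+1)$ is holomorphic with $|h|<1$ in the half-plane. Put

$$\xi(s)=re^{-2s},\qquad \theta=e^{-2(\beta-\sigma_0)},\qquad Q(s)=\frac{\theta\,(1+\xi(s))}{1+\theta^2\xi(s)}.$$

One has $|\theta\xi|<1$ in the half-plane and $|Q|=1$ on its boundary. The zeros of $Q$ are simple and occur where $\xi=-1$. At those points $F=1$ and $h=0$, so $h/Q$ is holomorphic.

The function $Q$ is $i\pi$-periodic and tends to $\theta$ as $\operatorname{Re}s\to\infty$. It is therefore bounded away from zero outside small discs of equal radius around its zeros. By the maximum principle in these discs, $h/Q$ is bounded. The Phragmén–Lindelöf principle then gives $|h|\le|Q|$.

At a point where $\xi=1$ one has $F=\kappa$, so

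$$\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\le\frac{2\theta}{1+\theta^2}.$$

This is equivalent to $\tanh(\beta-\sigma_0)\le\kappa^{-1/4}$. ∎

The argument for (b) adapts the conformal-mapping method for gain margins of Khargonekar and Tannenbaum [8].

### C. Construction of the schedules

With $k_1=0$, the wave can be damped, but the string comes to rest at a wrong position. Theorem 1(a) shows that a constant $k_1$ need not remove this offset fast enough. The remedy uses two boundary behaviours that do not depend on $\lambda$. The first is the free end, obtained with zero gains. The second is a prescribed decrease of $|p|$, obtained in the limit of large gains. Together they move a string from rest to rest at zero in finite time.

**Lemma 3.** *There exist $T_r>2$, a continuous piecewise linear function $y$ with $y=1$ on $(-\infty,0]$ and $y=0$ on $[T_r-2,\infty)$, and a finite partition of $[0,T_r]$, all depending only on $c_0$, with the following property. With $P(t)=y(t)+ry(t-2)$, every interval of the partition is of one of two types:*

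- *(F) $\dot y(t)=r\dot y(t-2)$ almost everywhere on it;*
- *(S) $|P|$ is nonincreasing on it.*

*Proof.* If $r>0$, let $y$ decrease linearly from $1$ to $0$ on $[0,2]$, and take $T_r=4$. Then $[0,4]$ is of type (S).

Now let $r=-\rho<0$, so that $\rho\ne1$. The function $y$ is first constructed up to a time $T_1$ such that $P(T_1)<0$ and $y$ is positive, nonincreasing and nonconstant on $[T_1-2,T_1]$. In both cases below, $y$ is linear between consecutive integers.

If $\rho<1$, take $T_1=5$ and the following values.

| $t$ | $0$ | $1$ | $2$ | $3$ | $4$ | $5$ |
|---|---|---|---|---|---|---|
| $y$ | $1$ | $\rho$ | $\rho$ | $2\rho-\rho^2$ | $\rho^2$ | $\rho^3$ |
| $P$ | $1-\rho$ | $0$ | $0$ | $2\rho(1-\rho)$ | $0$ | $-2\rho^2(1-\rho)$ |

The intervals $[0,2]$ and $[3,4]$ are of type (S). The slopes of $y$ on $[0,1]$, $[2,3]$ and $[4,5]$ are $-(1-\rho)$, $\rho(1-\rho)$ and $-\rho^2(1-\rho)$. Hence $[2,3]$ and $[4,5]$ are of type (F).

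If $\rho>1$, take $T_1=3$, $h=\min\{\rho-1,1/\rho\}$, $y(1)=y(2)=1+h$ and $y(3)=1+h-\rho h>0$. On $[0,2]$, $P$ is nondecreasing from $1-\rho$ to $1+h-\rho\le0$, so this interval is of type (S). The interval $[2,3]$ is of type (F), and $P(3)=P(2)-2\rho h<0$.

Beyond $T_1$, keep $P$ constant by setting $y(t)=P(T_1)+\rho y(t-2)$. This continuation is piecewise linear, nonincreasing and of type (S). It cannot stay positive. For $\rho<1$ it would then converge to $P(T_1)/(1-\rho)<0$. For $\rho>1$ its positive decrement over a round trip is multiplied by $\rho$ at each step.

Let $t_*$ be the first zero of $y$, set $y=0$ afterwards, and take $T_r=t_*+2$. On $[t_*,T_r]$ the function $|P(t)|=\rho y(t-2)$ is nonincreasing, so the last interval is of type (S). ∎

**Lemma 4 (reset stage).** *There is $C_1\ge1$, depending only on $c_0$, with the following property. For every $a>0$ and $\delta\in(0,1]$ there are gains on $[0,T_r]$, with $0\le k_2\le1/(a\delta^2)$ and $0\le k_1\le C_1/(a\delta^3)$, such that for all $\lambda\ge a$ and all states $(p^0,w^0)$,*

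$$\sup_{0\le t\le T_r}\|\Phi_\lambda(t,0)\|\le C_1,\qquad\|\Phi_\lambda(T_r,0)(p^0,w^0)\|\le C_1\big(\delta|p^0|+\|w^0\|\big).\tag{15}$$

*Proof.* In this proof, $C$ denotes constants depending only on $c_0$. Refine the partition of Lemma 3 into intervals $I_j=[t_j,t_{j+1}]$ of length at most $2$. On $I_j$, the delayed wave $w(t-2)$ is then part of $X(t_j)$. On each $I_j$ we define the gains and an ideal evolution $\Psi_j(t)$, which is independent of $a$, $\delta$ and $\lambda$.

If $I_j$ is of type (F), set $k_1=k_2=0$. The evolution $\Psi_j(t)=\Phi_\lambda(t,t_j)$ is then given by $\dot p(t)=2rw(t-2)$ and $w(t)=rw(t-2)$.

If $I_j$ is of type (S), put $\phi=P/P(t_j)$, or $\phi\equiv1$ if $P(t_j)=0$. The function $\phi$ is Lipschitz and nonincreasing, with values in $[0,1]$. Define $\Psi_j(t)$ by $p(t)=p(t_j)\phi(t)$ and $w(t)=\dot p(t)-rw(t-2)$, and choose

$$k_2=\frac1{a\delta^2},\qquad k_1(t)=k_2\gamma(t),\qquad\gamma=\frac{-\dot\phi}{\phi+\delta}\in[0,C/\delta].\tag{16}$$

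With $\eta=1/(1+\lambda k_2)\le\delta^2$, equation (8) reads

$$\dot p=-(1-\eta)\gamma p+2\eta r\,w(t-2).$$

The function $\phi_\delta=(\phi+\delta)/(1+\delta)$ satisfies $\dot\phi_\delta=-\gamma\phi_\delta$ and $|\dot\phi_\delta|\le C$. Hence $d=p-p(t_j)\phi_\delta$ solves

$$\dot d=-(1-\eta)\gamma d+\eta\big(2rw(t-2)-p(t_j)\dot\phi_\delta\big),\qquad d(t_j)=0.$$

The forcing term has $L_2(I_j)$ norm at most $C\delta^2\|X(t_j)\|$. Since $(1-\eta)\gamma\ge0$, it follows that $\sup_{I_j}|d|\le C\delta^2\|X(t_j)\|$. Returning to the equation and using $\gamma\le C/\delta$ gives $\|\dot d\|_{L_2(I_j)}\le C\delta\|X(t_j)\|$. As $\phi_\delta-\phi=\delta(1-\phi)/(1+\delta)$, one obtains

$$\|p-p(t_j)\phi\|_{H^1(I_j)}\le C\delta\|X(t_j)\|.$$

For both types of interval, therefore,

$$\|\Psi_j(t)\|\le C,\qquad\|\Phi_\lambda(t,t_j)-\Psi_j(t)\|\le C\delta\qquad(t\in I_j).\tag{17}$$

Let $\Psi$ be the composition of the operators $\Psi_j(t_{j+1})$. The number of intervals depends only on $c_0$, so (17) gives the first bound in (15), and also $\|\Phi_\lambda(T_r,0)-\Psi\|\le C\delta$.

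By Lemma 3, the pair $(p,w)=(P,\dot y)$ follows the ideal evolution on every $I_j$. It starts at $(1+r,0)$ and ends at $(0,0)$. Since $r\ne-1$, this means that $\Psi(1,0)=0$. Thus $\|\Phi_\lambda(T_r,0)(1,0)\|\le C\delta$, and the second bound follows by linearity. ∎

Given nodes $\zeta_1,\dots,\zeta_m>0$, a *cycle* of length $T=2m+T_r$ is defined as follows. On $[2j-2,2j)$, for $j=1,\dots,m$, take $k_1=0$ and $k_2=1/\zeta_j$. Then apply the reset stage.

**Lemma 5.** *There is $\omega>0$, depending only on $c_0$, such that for all nodes and all $a,\varepsilon>0$ the reset stage can be chosen so that, for every $\lambda\ge a$,*

$$\sup_{0\le t\le T}\|\Phi_\lambda(t,0)\|\le C_1e^{\omega m},\qquad\|\Phi_\lambda(T,0)\|\le C_1e^{-2m\sigma_0}\left(\prod_{j=1}^m\left|\frac{\zeta_j-\lambda}{\zeta_j+\lambda}\right|+\varepsilon\right).\tag{18}$$

*Proof.* While $k_1=0$, (8) and (11) give $|w(t)|\le|r||w(t-2)|$ and $|\dot p(t)|\le2|r||w(t-2)|$. Hence $\|\Phi_\lambda(t,0)\|\le e^{\omega m}$ for $t\le2m$, with a suitable $\omega=\omega(c_0)$. By (11), the wave component of $X(2m)$ is the initial wave multiplied by $r^m\prod_j(\zeta_j-\lambda)/(\zeta_j+\lambda)$. Now apply (15) to $X(2m)$, with $\delta=\min\{1,\varepsilon|r|^me^{-\omega m}\}$. ∎

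### D. Convergence analysis

The first result describes what one schedule can achieve for all eigenvalues simultaneously.

**Theorem 2.** *Let Assumptions 1 and 2 hold.*

*(a) For every schedule there is a positive measure $\nu$ on $(0,\infty)$, of mass at most $1$, such that $\alpha\le\sigma_0+U^\nu$ almost everywhere. In particular,*

$$\int_0^\infty\big(\alpha(\lambda)-\sigma_0\big)_+\frac{d\lambda}\lambda\le\frac{\pi^2}4.\tag{19}$$

*(b) For every probability measure $\nu$ on $(0,\infty)$ there is a schedule, possibly unbounded as $t\to\infty$, such that $\alpha(\lambda)\ge\sigma_0+U^\nu(\lambda)$ for all $\lambda>0$, with equality almost everywhere.*

*Proof.* (a) Restrict the measure $dt/(2m)$ to $\{t\in[0,2m]:k_2(t)>0\}$, and let $\nu_m$ be its image under $t\mapsto1/k_2(t)$. Since $g(0)=0$, the right-hand side of (13) is $\sigma_0+U^{\nu_m}(\lambda)$.

Choose a subsequence converging weak-* in the dual of $C_0(0,\infty)$ to a measure $\nu$ of mass at most $1$. Along this subsequence, (13) gives $\alpha\le\sigma_0+\liminf U^{\nu_m}$.

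Let $E$ be a Borel set with compact closure in $(0,\infty)$. In logarithmic variables, the function $\zeta\mapsto\int_Eg(\lambda/\zeta)\,d\lambda/\lambda$ is the convolution of an integrable function with a bounded, compactly supported one. It therefore belongs to $C_0(0,\infty)$. By the theorems of Fatou and Tonelli,

$$\int_E\liminf U^{\nu_m}\frac{d\lambda}\lambda\le\lim\int_EU^{\nu_m}\frac{d\lambda}\lambda=\int_EU^\nu\frac{d\lambda}\lambda<\infty.$$

As $E$ is arbitrary, $\liminf U^{\nu_m}\le U^\nu$ almost everywhere. Inequality (19) follows from (2).

(b) Concatenate cycles numbered $m=1,2,\dots$. Cycle $m$ uses $a=1/m$ and $\varepsilon=e^{-m^2}$, and its $m$ nodes are the quantiles of $\nu$ at the levels $(j-\frac12)/m$. The empirical measures $\hat\nu_m$ of these nodes converge weakly to $\nu$, and the product in (18) equals $\exp(-2mU^{\hat\nu_m}(\lambda))$.

Fix $\lambda>0$ and real numbers $\beta<\beta'<U^\nu(\lambda)$. The kernel $g(\lambda/\cdot)$ is nonnegative and lower semicontinuous, so $\liminf U^{\hat\nu_m}(\lambda)\ge U^\nu(\lambda)$. By (18), for all large $m$ the evolution over cycle $m$ has norm at most

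$$2C_1e^{-2m(\sigma_0+\beta')}\le e^{-(\sigma_0+\beta)(2m+T_r)}.$$

The cycle in progress at time $t$ has index $O(\sqrt t)$. Multiplying over the completed cycles, and using the first bound in (18) for the current one, gives

$$\ln\|\Phi_\lambda(t,0)\|\le-(\sigma_0+\beta)t+O(\sqrt t).$$

Hence $\alpha(\lambda)\ge\sigma_0+U^\nu(\lambda)$. Equality almost everywhere follows by comparing (2) with (19). ∎

**Remark 1.** Every schedule in Theorem 2(b) outruns the leader on every network, with no information on the graph. For example, if $\ln\zeta$ has the Cauchy distribution, then $U^\nu(\lambda)\ge g(e)\,\nu([\lambda/e,e\lambda])\ge c/(1+\ln^2\lambda)$ for some $c>0$. By (19), no schedule has a margin $c/(1+|\ln\lambda|)$ for all $\lambda$. □

Letting

$$\alpha^*=\sigma_0+\Lambda(\kappa)=\frac12\ln\left|\frac{1+c_0}{1-c_0}\right|+\frac{\pi K}{2K'},\tag{20}$$

the main result can now be stated.

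**Theorem 3.** *Consider (5), (7) under Assumptions 1 and 2, and let $0<a<b$.*

*(a) For every schedule, some weighted network with spectrum in $[a,b]$ has rate at most $\alpha^*$.*

*(b) Some schedule, possibly unbounded as $t\to\infty$, has rate at least $\alpha^*$ on all such networks.*

*(c) For every $m\ge1$ there is a bounded schedule of period $T=2m+T_r$ such that*

$$\|\Phi_\lambda(T,0)\|\le3C_1e^{-2m\alpha^*}\qquad(a\le\lambda\le b).\tag{21}$$

*Given $\beta<\alpha^*$, one can choose $m$ so that every network with spectrum in $[a,b]$ satisfies*

$$\max_{0\le x\le1}|u_i(x,t)-u_0(x,t)|^2\le2V_0(t)\le Ce^{-2\beta(t-s)}V_0(s)\tag{22}$$

*for all $i$ and $t\ge s\ge0$. The constant $C$ depends only on $c_0$, $a$, $b$ and $\beta$.*

*Proof.* (a) Let $\nu$ be given by Theorem 2(a). The measure $\nu_*$ of Lemma 1 is absolutely continuous and the kernel in (1) is symmetric, so

$$\int(\alpha-\sigma_0)_+\,d\nu_*\le\int U^\nu d\nu_*=\int U^{\nu_*}d\nu\le\Lambda.$$

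Hence $\alpha(\lambda)\le\alpha^*$ for some $\lambda\in[a,b]$.

(b) Apply Theorem 2(b) to $\nu_*$ and use Lemma 1.

(c) Repeat periodically the cycle with the nodes of (4) and $\varepsilon=e^{-2m\Lambda}$. Then (18) gives (21). For large $m$, the right-hand side of (21) is at most $e^{-\beta T}$.

Fix such an $m$. The gains are bounded, so solving (8) step by step bounds $\|\Phi_\lambda(t,s)\|$ uniformly over $\lambda\in[a,b]$ and $0\le t-s\le T$. Any interval $[s,t]$ splits into full periods and at most two shorter pieces. Thus $\|\Phi_\lambda(t,s)\|\le Ce^{-\beta(t-s)}$ uniformly on $[a,b]$. The diagonalization is orthogonal, so (22) follows from (9) with no dependence on $n$. ∎

**Remark 2.** For the anti-damped strings of [12], that is for $c_0<0$ and $c_0\neq-1$, the leader's vibration grows exponentially. By Theorem 3, one schedule synchronizes all networks with spectrum in $[a,b]$ exponentially if and only if $\Lambda(\kappa)>|\sigma_0|$. □

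The logarithmic dependence also appears for unit weights and a known graph.

**Corollary 1.** *Let $c_0=0$ and $n\ge2$. There are absolute constants $c,C>0$ for which the following holds.*

*(a) A schedule depending only on $n$ gives $\|\Phi_{\mathcal M}(T,0)\|\le e^{-2}$, at an even time $T\le C\ln n$, for every network of $n$ followers with unit weights satisfying Assumption 1.*

*(b) For the unit-weight chain with the leader attached at one end, this inequality at an even time $T$ requires $T\ge c\ln n$ for any schedule, and $T\ge cn$ for constant gains.*

*Proof.* (a) Each follower is joined to the leader by a path of at most $n$ edges. The Cauchy–Schwarz inequality gives $\xi_i^2\le n\,\xi^T\mathcal M\xi$ for all $\xi\in\mathbb R^n$. Together with Gershgorin's theorem, this yields $\operatorname{spec}\mathcal M\subset[n^{-2},2n]$. Here $\sigma_0=0$ and $T_r=4$, so the claim follows from (21) and (3) with $\kappa=2n^3$.

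(b) Write $T=2m$. The eigenvalues of the chain are $4\sin^2\frac{l\pi}{4n+2}$ for odd $l\le2n-1$. Let $S$ consist of those for which $l$ is a power of $5$. Then $\#S\ge\log_5(2n)$, and consecutive elements of $S$ have ratio at least $4$. For every $k\ge0$, therefore,

$$\sum_{\lambda\in S}\min\{1,g(\lambda k)\}\le2\Big(1+\sum_{i\ge1}\operatorname{artanh}4^{-i}\Big)<3.$$

By (12), there is a $\tau$ such that $\sum_{j=1}^mg(\lambda k_2(\tau+2j))\ge1$ for all $\lambda\in S$. This remains true when each term is truncated at $1$. Summing over $S$ gives $3m\ge\log_5(2n)$.

For constant gains, apply (12) to the two extreme eigenvalues, whose ratio $\kappa$ is at least $(2(2n-1)/\pi)^2$. As in Theorem 1(a), this gives $m\operatorname{artanh}\kappa^{-1/2}\ge1$, so $m\ge cn$. ∎

## IV. ISS Analysis under Disturbances

As in [1], let the followers be perturbed according to

$$u_{tt}=u_{xx}+f(x,t),\qquad u_x(0,t)=c_0u_t(0,t)+\psi_0(t),\qquad u_x(1,t)=q(t)+\psi_1(t).\tag{23}$$

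The disturbances are measurable, and the quantity

$$\Delta(t)=\operatorname*{ess\,sup}_{0\le\tau\le t}\big(|\psi_0(\tau)|^2+|\psi_1(\tau)|^2+\|f(\cdot,\tau)\|^2\big)$$

is assumed finite for every $t$.

**Theorem 4.** *Let Assumptions 1 and 2 hold, let $0<\beta<\alpha^*$, and use the corresponding periodic schedule of Theorem 3(c). For every network with spectrum in $[a,b]$, the closed loop (7), (23) has a unique global solution along characteristics, and*

$$V_0(t)\le Ce^{-2\beta t}V_0(0)+C\Delta(t),\tag{24}$$

*where $C$ depends only on $c_0$, $a$, $b$ and $\beta$.*

*Proof.* The error equations are now $v_t=v_x+f/2$ and $z_t=-z_x+f/2$, with

$$z(0,t)=rv(0,t)-\frac{\psi_0(t)}{1+c_0},\qquad v(1,t)=\dot p(t)-z(1,t),$$

$$(I+k_2\mathcal M)\dot p=-k_1\mathcal Mp+2z(1,t)+\psi_1(t).$$

On an interval $[s,s']$ of length at most $1$, the traces $v(0,\cdot)$ and $z(1,\cdot)$ are determined by $f$ and the state at time $s$. They determine $p$, then $z(0,\cdot)$ and $v(1,\cdot)$, and then the state at time $s'$. This proves existence and uniqueness.

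Suppose that the state at time $s$ is zero. Then

$$v(0,t)=\frac12\int_s^tf(t-\tau,\tau)\,d\tau,\qquad z(1,t)=\frac12\int_s^tf(1-t+\tau,\tau)\,d\tau,$$

and both have $L_2(s,s')$ norm at most $\Delta(s')^{1/2}$. Since $\|(I+k_2\mathcal M)^{-1}\|\le1$ and $\|k_1\mathcal M\|\le b\sup k_1$, the equation for $p$ gives $\|p\|_{H^1(s,s')}\le C\Delta(s')^{1/2}$. The same bound follows for $z(0,\cdot)$ and $v(1,\cdot)$ in $L_2$. Integration along characteristics then gives $V_0(s')\le C\Delta(s')$.

Divide $[0,t]$ at the integers. By linearity, the state at time $t$ is the free response plus the zero-state responses of the subintervals, each propagated to time $t$ by the unperturbed evolution. By (22),

$$V_0(t)^{1/2}\le Ce^{-\beta t}V_0(0)^{1/2}+C\Delta(t)^{1/2}\Big(1+\sum_{j\ge0}e^{-\beta j}\Big),$$

which implies (24). ∎

## V. Numerical Illustration

The values below are evaluations of the preceding formulas, not simulations.

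The example in [1] is a chain of three followers with $c_0=2.5$, whose spectrum lies in $[0.19,3.25]$. Here $\sigma_0\approx0.424$, and by Theorem 1(a) no constant gains reach this rate. Scheduled gains guarantee $\alpha^*\approx1.01$ on every network with spectrum in that interval. In Lemma 3 one has $\rho=3/7$ and $t_*=5+3/8$, so the reset stage lasts $T_r=7.375$.

The advantage over time-invariant protocols is larger for wide spectral intervals, as the margins over $\sigma_0$ show.

| $\kappa$ | $10^2$ | $10^4$ | $10^6$ | $10^8$ |
|---|---|---|---|---|
| Constant gains (upper bound) | 0.100 | 0.010 | 0.001 | 0.0001 |
| Time-invariant filters (upper bound) | 0.327 | 0.100 | 0.032 | 0.010 |
| Scheduled gains (exact optimum) | 0.412 | 0.233 | 0.162 | 0.125 |

For anti-damped strings with $c_0=-0.1$, exponential synchronization over the whole interval requires $\kappa<10^2$ with constant gains and $\kappa<10^4$ with a time-invariant filter. With scheduled gains the exact threshold is $\kappa\approx1.2\cdot10^{10}$.

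## VI. Conclusion

The best rate of the boundary PD protocol with common nonnegative time-dependent gains has been determined for undirected networks of strings with spectrum in a given interval. Its margin over the leader's decay rate decreases only like the reciprocal of the logarithm of the eigenratio.

The schedules require a common clock, the value of $c_0$ and instantaneous communication, and the reset gains used here grow exponentially with the period. The best rate under a prescribed gain bound, or with communication delays, remains open. The optimality statement also does not cover compensators that combine memory with time variation, which are known to enlarge gain margins in finite dimensions [7].
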